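# CLARKE'S GENERALIZED GRADIENT IN OPTIMIZATION OF VARIATIONAL INEQUALITIES: AN EXACT FORMULA WITHOUT TRANSVERSALITY

Claude

*Autonomous unpublished manuscript*

We study optimization of strongly monotone variational inequalities with $C^1$ data, with controls in a separable Banach space and states in a separable Hilbert space. The constraint set is an arbitrary polyhedron or a unilateral constraint in a vector lattice. For all loads outside a countable union of Lipschitz hypersurfaces, and then at every control, each admissible choice of the active constraints yields an element of Clarke's generalized gradient of the cost. For the same loads, these choices generate the whole generalized gradient in the case of polyhedra and of a class of second-order obstacle and Signorini problems. This extends a formula of Roubíček, whose genericity results require $C^m$ data for $m$ control parameters. An example shows that the Lipschitz hypersurfaces cannot be replaced by $C^1$ ones.

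## 1. FORMULATION OF THE PROBLEM AND KNOWN RESULTS

Let $U$ be a separable Banach space, $V\ne\{0\}$ a separable Hilbert space, and $K\subset V$ a nonempty closed convex set. A control $u\in U$ and a load $a\in V^*$ determine the state through the variational inequality

$$(\mathrm P_{u,a})\qquad \text{find } x=x(u,a)\in K \text{ such that } \langle F(u,x)-a,\,y-x\rangle\ge0\quad\forall y\in K .$$

The function to be minimized is $J_a(u)=j(u,x(u,a))$. Throughout, we assume:

(1) $F\colon U\times V\to V^*$ and $j\colon U\times V\to\mathbb R$ are continuously Fréchet differentiable, and $\langle \mathrm D_xF(u,x)y,y\rangle\ge\alpha(u)\|y\|^2$ for all $u,x,y$, where $\alpha$ is continuous and positive.

Then $(\mathrm P_{u,a})$ has a unique solution [8]. Testing two such inequalities with each other's solutions gives

$$\alpha(u')\|x(u',a')-x(u,a)\|\le\|F(u',x(u,a))-F(u,x(u,a))\|+\|a'-a\|.$$

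Hence the state and the reaction $\xi(u,a)=F(u,x(u,a))-a$ are locally Lipschitz on $U\times V^*$. Clarke's generalized gradient [3] is therefore defined:

$$\partial J_a(u)=\{g\in U^*;\ \langle g,h\rangle\le J_a^\circ(u;h)\ \ \forall h\in U\},$$

where $J_a^\circ$ is the generalized directional derivative. We also use the strong Bouligand differential $\partial_Bx(u,a)$. It consists of all limits, in the strong operator topology, of Gâteaux derivatives $\mathrm D_ux(u_k,a)$ with $u_k\to u$.

We admit two types of constraints.

**(Pol)** $K=\{x;\ \langle b_i,x\rangle\ge c_i\ \ \forall i\in I_K\}$, with $b_i\in V^*$ and $I_K$ finite. No constraint qualification is imposed.

**(Lat)** $K=B^{-1}(K_0)$, where $B$ is a bounded linear map of $V$ onto a Hilbert space $W$. The space $W$ is a vector lattice, with positive cone $W_+$, in which $w\mapsto|w|$ is continuous. The set $K_0\subset W$ is closed and convex, $K_0+W_+\subset K_0$, and $w\wedge w'\in K_0$ whenever $w,w'\in K_0$.

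The main instance of (Lat) is the following.

**(Sob)** Let $\Omega\subset\mathbb R^\ell$ be a bounded Lipschitz domain and $\Gamma_0\subset\partial\Omega$ a measurable set. Put $H=\{v\in H^1(\Omega);\ v=0\text{ on }\Gamma_0\}$ and $V=H^M$. Let $\Gamma$ be a measurable subset of $\Omega$ (with Lebesgue measure) or of $\partial\Omega$ (with surface measure), and let $\gamma\colon H\to L^2(\Gamma)$ be the restriction or the trace. Given a measurable $\psi$ and a Lipschitz map $\nu\colon\overline\Omega\to\mathbb R^M$ with $|\nu|=1$ on $\Gamma$, put

$$K=\{x\in V;\ \gamma(\nu\cdot x)\ge\psi\text{ a.e. on }\Gamma\}.$$

We require moreover that each operator $A=\mathrm D_xF(u,x)$ have the form

$$\langle Ay,v\rangle=\int_\Omega \mathbb A\nabla y:\nabla v+\langle A_0y,v\rangle ,\tag{2}$$

where $\mathbb A$ is a bounded measurable, pointwise positive semidefinite tensor field and $A_0\colon V\to V^*$ is compact.

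To see that (Sob) is of type (Lat), give $W=\gamma(H)$ the quotient norm and the pointwise order, and put $Bx=\gamma(\nu\cdot x)$. This map is onto because $B(\nu v)=\gamma v$. The modulus is continuous on $H$ by [9] and commutes with $\gamma$, which has a bounded right inverse, so it is continuous on $W$. The class (Sob) includes obstacle problems and the Signorini problem for the Lamé system, provided the normal on the contact boundary is Lipschitz.

Our starting point is the paper of T. Roubíček [15]. There $U=\mathbb R^m$, $V=\mathbb R^n$, and $F(u,x)=A(u)x-f(u)$ with $A(u)$ symmetric positive definite. The set $K$ is a polyhedron whose active constraints are linearly independent. Let $J_I$ be the cost obtained by imposing the constraints from $I$ as equalities and dropping the others. Let $\mathscr I(u)$ be the family of those sets of active indices that contain all indices with positive multiplier. The main theorem of [15] states that

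$$\partial J_a(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I\in\mathscr I(u)\}\quad\text{for every }u,\tag{3}$$

provided $f+a$ satisfies a condition called $\Psi$-transversality. A bundle method may then use any $I\in\mathscr I(u)$, at the price of one adjoint equation. Without some hypothesis, (3) is false [7]. The condition is shown in [15] to hold for generic $f\in C^k$ if $A\in C^k$ and $k\ge m$. It also holds for almost every $a$ if $f\in C^m$ and $A$ is constant. Both proofs rest on Sard's theorem, so the smoothness required grows with the number of controls.

Later finite-dimensional work gives conditions, to be checked at the given control, under which a given index set is correct [5, 11]. Lexicographic differentiation computes one particular generalized derivative from auxiliary problems [16].

In infinite dimensions, the closest result is due to A.-T. Rauls and G. Wachsmuth [14]. They determined the strong Bouligand differential of the obstacle problem for the Laplacian when the control ranges over all of $H^{-1}(\Omega)$. Under additional regularity they also described its weak counterpart by capacitary measures. For smaller control spaces, A.-T. Rauls and S. Ulbrich [12, 13] found two particular elements, assuming that the control acts monotonically.

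We prove that (3) needs only $C^1$ data for almost every load. More precisely, the exceptional loads lie in countably many Lipschitz hypersurfaces. The operator may be nonlinear, nonsymmetric and control-dependent, the polyhedron may be degenerate, and there may be infinitely many controls. The same conclusion holds in the case (Sob), with no surjectivity or monotonicity of the control action and no maximum principle. For general sets of type (Lat) we determine $\partial_Bx$ completely and show that every admissible choice gives a subgradient. We do not claim that in this generality these choices generate all of $\partial J_a(u)$.

Section 2 derives the formula from a condition that replaces $\Psi$-transversality. Section 3 estimates the set of loads violating this condition and shows that the estimate is sharp. The combined result is Corollary 3.1.

## 2. ACCESSIBLE LOADS AND EVALUATION OF $\partial J_a(u)$

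The idea is easiest to see for $K=\mathbb R^n_+$ and $F(u,x)=x-f(u)$, where $x(u,a)=(f(u)+a)^+$. The smooth pieces of the state correspond to the open orthants $Q$. Suppose $f(u)+a\in\overline Q$. For (3) it is enough that $f(u')+a\in Q$ for some $u'$ in each neighbourhood $N$ of $u$. If this fails, then $a$ lies outside $Q-f(N)$, while the cone $a+Q$ lies inside it. Two such loads cannot differ by an element of $Q$, so all of them lie on one Lipschitz graph. No derivative of $f$ enters this argument.

We now define what replaces the index sets in general. Call $(x,\xi)\in K\times V^*$ a *solution pair* if $\langle\xi,y-x\rangle\ge0$ for all $y\in K$.

In the case (Pol), let $I(x)$ be the set of indices active at $x$, and put $L_I=\{v;\ \langle b_i,v\rangle=0\ \ \forall i\in I\}$.

In the case (Lat), fix a bounded right inverse $B^\dagger$ of $B$. A functional $\eta$ vanishing on $\ker B$ equals $B^*\sigma$ with $\sigma=(B^\dagger)^*\eta$. In particular, a solution pair has $\xi=B^*\lambda$ with $\lambda\ge0$. The multiplier $\lambda$ vanishes on

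$$S(x)=\{w\in W_+;\ Bx-w\in K_0\}.$$

An *ideal* is a subspace $Z\subset W$ such that $z\in Z$ and $|w|\le|z|$ imply $w\in Z$.

**Definition 2.1.** A subspace $L\subset V$ is *admissible* for the solution pair $(x,\xi)$ if

- in the case (Pol): $L=L_I$, where $I=I(y)\subset I(x)$ for some $y\in K$, and $\xi\perp L_I$;
- in the case (Lat): $L=B^{-1}(Z)$, where $Z$ is a closed ideal with $S(x)\subset Z\subset\ker\lambda$.

We write $\mathscr L(u,a)$ for the family of subspaces admissible for $(x(u,a),\xi(u,a))$.

For a coercive $A\colon V\to V^*$ and $q\in V^*$, let $R^A_Lq$ be the unique $y\in L$ with $Ay-q\perp L$. With all derivatives taken at $(u,x(u,a))$, put

$$X_L(u,a)=-R_L^{\mathrm D_xF}\,\mathrm D_uF,\qquad G_L(u,a)=\mathrm D_uj+\mathrm D_xj\;X_L(u,a).$$

Thus $G_L$ is computed from one adjoint equation on $L$. Since $\|X_L\|\le\|\mathrm D_uF\|/\alpha(u)$, these operators are locally bounded, uniformly in $L$.

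In the setting of [15], linear independence implies that every subset of $I(x)$ is of the form $I(y)$. It also implies that $\xi\perp L_I$ exactly when $I$ contains all indices with positive multiplier. Hence $\mathscr L(u,a)=\{L_I;\ I\in\mathscr I(u)\}$, and $G_{L_I}=\mathrm DJ_I$ by implicit differentiation.

For the obstacle problem, the closed ideals are the spaces $H^1_0(\hat\Omega)$ with $\hat\Omega$ quasi-open [17]. Admissibility then says that $\hat\Omega$ contains the inactive set and avoids the strictly active set. We shall not need this description.

**Definition 2.2.** A load $a$ is *accessible* if the following holds for all $u\in U$, $L\in\mathscr L(u,a)$, $\delta>0$ and $h_1,\dots,h_r\in U$. The $\delta$-ball about $u$ contains a nonempty open set $N'$ such that

$$\|X_{L'}(u',a)h_i-X_L(u,a)h_i\|<\delta\quad\text{for all }u'\in N',\ L'\in\mathscr L(u',a),\ i\le r .$$

This condition does not involve $j$. By local boundedness, it suffices to check it for $h_i$ from a dense subset of $U$.

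**Theorem 2.1.** Let (1) hold, let $K$ be of type (Pol) or (Lat), and let $a$ be accessible. Then for every $u\in U$

$$\partial_Bx(u,a)=\{X_L(u,a);\ L\in\mathscr L(u,a)\},\tag{4}$$

$$\partial J_a(u)\supset\overline{\operatorname{co}}\,\{G_L(u,a);\ L\in\mathscr L(u,a)\},\tag{5}$$

where the closure is weak*. In the cases (Pol) and (Sob), equality holds in (5).

The proof needs five lemmas. In the case (Lat), all lattice operations are continuous, $W_+$ is closed, and $\||w|\|\le C\|w\|$ by homogeneity. Sums of ideals are ideals, by the Riesz decomposition property. If $Z$ is a closed ideal and $\sigma\in W^*$ is nonnegative on $Z\cap W_+$, then

$$Z_\sigma=\{w\in Z;\ \langle\sigma,|w|\rangle=0\}$$

is a closed ideal on which $\sigma$ vanishes. For subspaces $Z_k$ of a normed space we write $\operatorname{Li}Z_k=\{w;\ \operatorname{dist}(w,Z_k)\to0\}$. This is a closed subspace.

**Lemma 2.1.** Assume (Lat).

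(a) If the $Z_k$ are ideals, so is $\operatorname{Li}Z_k$. In particular, the closure of an ideal is an ideal.

(b) Every closed ideal $Z$ is generated, as a closed ideal, by one element $z\ge0$. Moreover, $Z=W_\zeta$ for some $\zeta\in W^*$ with $\zeta\ge0$.

**Proof.** (a) If $Z_k\ni w_k\to w$ and $|e|\le|w|$, then $Z_k\ni(e\wedge|w_k|)\vee(-|w_k|)\to e$.

(b) The spaces $W$ and $W^*$ are separable. Put $z=\sum2^{-i}|z_i|$, with $\{z_i\}$ dense in the unit ball of $Z$. Put $\zeta=\sum2^{-i}\zeta_i$, with $\{\zeta_i\}$ dense in the set of nonnegative functionals of norm at most one that vanish on $Z$. Clearly $z$ generates $Z$, and $Z\subset W_\zeta$.

Let $w\in W_\zeta$. Then every nonnegative functional vanishing on $Z$ vanishes at $|w|$. By separation, $|w|=\lim(z_k'-e_k)$ with $z'_k\in Z$ and $e_k\ge0$. Hence $|w|=\lim(z'_k-e_k)^+$. Since $0\le(z_k'-e_k)^+\le|z_k'|$, we get $w\in Z$. □

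For a solution pair, let $Z^-$ be the closed ideal generated by $S(x)$, and put $Z^+=W_\lambda$. The ideals in Definition 2.1 are exactly the closed ideals between $Z^-$ and $Z^+$. For two such ideals we define the closed convex cone

$$\mathcal C(Z^1,Z^2)=\{v\in V;\ (Bv)^+\in Z^1,\ (Bv)^-\in Z^2\}.$$

**Lemma 2.2.** Assume (Lat). Let $y\in\mathcal C=\mathcal C(Z^1,Z^2)$, and let $\eta\in V^*$ be nonnegative on $\mathcal C$ with $\langle\eta,y\rangle=0$. Then $y\in L$ and $\eta\perp L$ for some admissible $L$.

**Proof.** Since $\ker B\subset\mathcal C$, we have $\eta=B^*\sigma$. Here $\sigma\ge0$ on $Z^1\cap W_+$ and $-\sigma\ge0$ on $Z^2\cap W_+$. Let $Z$ be the closure of $Z^1_\sigma+Z^2_{-\sigma}$. It is a closed ideal, it lies in $Z^+$, and $\sigma$ vanishes on it. It contains $Z^-$, because $Z^-\subset Z^1\cap Z^2$ forces $\sigma=0$ on $Z^-$.

Finally, $0=\langle\sigma,(By)^+\rangle+\langle-\sigma,(By)^-\rangle$ is a sum of two nonnegative terms. Both therefore vanish, and $By\in Z$. Take $L=B^{-1}(Z)$. □

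The next lemma restates, in our notation, the differentiability theorem of Mignot and Haraux [6, 10]. See [18] for the lattice setting.

**Lemma 2.3.** Assume (Pol) or (Lat). For all $u,a,h$ there is $L\in\mathscr L(u,a)$ such that $(x(u+th,a)-x(u,a))/t\rightharpoonup X_L(u,a)h$ as $t\downarrow0$. Consequently $J_a'(u;h)=G_L(u,a)h$. If $x(\cdot,a)$ is Gâteaux differentiable at $u$, then $\mathrm D_ux(u,a)=X_L(u,a)$ for some $L\in\mathscr L(u,a)$.

**Proof.** Let $(x,\xi)$ be the solution pair at $(u,a)$. Let $\mathcal R$ be the cone generated by $K-x$, and put $\mathcal K=\overline{\mathcal R}\cap\ker\xi$. We first show that $\mathcal R\cap\ker\xi$ is dense in $\mathcal K$. In the case (Pol), $\mathcal R$ is closed and there is nothing to prove.

In the case (Lat), the set $S(x)$ is convex and contains $[0,w]$ together with $w$. Hence

$$Z^0=\{w;\ t|w|\in S(x)\text{ for some }t>0\}$$

is an ideal, and its closure is $Z^-$. From $Bx\wedge(Bx+tw)=Bx-tw^-$ we obtain $\mathcal R=\{v;\ (Bv)^-\in Z^0\}$. It follows that $\mathcal K\subset\mathcal C(Z^+,Z^-)$. Conversely, let $v\in\mathcal C(Z^+,Z^-)$, and choose $w_k\in Z^0$ tending to $(Bv)^-$. Then the vectors $v+B^\dagger((Bv)^--w_k)$ lie in $\mathcal R\cap\ker\xi$ and tend to $v$. This proves the density, and also that $\mathcal K=\mathcal C(Z^+,Z^-)$.

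Let $y_t$ and $\eta_t$ be the difference quotients of the state and of the reaction. They are bounded, and $\eta_t=Ay_t+\mathrm D_uF\,h+o(1)$ with $A=\mathrm D_xF(u,x)$. The two variational inequalities give

$$0\le\langle\xi,y_t\rangle\le-t\langle\eta_t,y_t\rangle .$$

So every weak cluster point $y$ of $y_t$ lies in $\mathcal K$. For $v\in\mathcal R\cap\ker\xi$ and small $t$, testing the perturbed inequality with $x+tv$ yields

$$t\langle\eta_t,v-y_t\rangle\ge\langle\xi,y_t\rangle\ge0 .$$

Put $\eta=Ay+\mathrm D_uF\,h$. Weak lower semicontinuity of $v\mapsto\langle Av,v\rangle$ and the density just proved give $\langle\eta,v-y\rangle\ge0$ for all $v\in\mathcal K$. This inequality determines $y$ uniquely, so $y_t\rightharpoonup y$. It also says that $\eta\ge0$ on $\mathcal K$ and $\langle\eta,y\rangle=0$.

We need an admissible $L$ with $y\in L$ and $\eta\perp L$, for then $y=X_Lh$. In the case (Lat), Lemma 2.2 provides it. In the case (Pol), take $I=I(x+ty)$ with $t>0$ so small that $x+ty\in K$ and $I\subset I(x)$. Then $y\in L_I$. For $v\in L_I$ and small $s>0$ we have $y\pm sv\in\mathcal R$, which gives $\langle\xi,v\rangle=0$. Hence $y\pm sv\in\mathcal K$, which gives $\langle\eta,v\rangle=0$.

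At a point of Gâteaux differentiability, $y$ and $\eta$ change sign with $h$. Thus $y\in L:=\mathcal K\cap-\mathcal K$ and $\eta\perp L$ for every $h$. This $L$ equals $L_{I(x)}$ or $B^{-1}(Z^-)$, so it is admissible. □

**Lemma 2.4.** Let solution pairs $(x_k,\xi_k)$ converge to $(x,\xi)$, and let $L_k$ be admissible for $(x_k,\xi_k)$. In the case (Pol), some subsequence of $\{L_k\}$ is constant and admissible for $(x,\xi)$. In the case (Lat), $\operatorname{Li}L_k$ is admissible for $(x,\xi)$.

**Proof.** In the case (Pol), some index set $I$ occurs infinitely often. The relations $I\subset I(x_k)$ and $\xi_k\perp L_I$ pass to the limit.

In the case (Lat), write $L_k=B^{-1}(Z_k)$. Using $B^\dagger$, we see that $\operatorname{Li}L_k=B^{-1}(\operatorname{Li}Z_k)$. The closed ideal $\operatorname{Li}Z_k$ lies in $\ker\lambda$, because the multipliers $\lambda_k$ converge to $\lambda$. For $w\in S(x)$ we have $Bx_k\wedge(Bx-w)\in K_0$, that is, $(Bx_k-Bx+w)^+\in S(x_k)\subset Z_k$. These elements tend to $w$, so $S(x)\subset\operatorname{Li}Z_k$. □

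The last lemma is a sign condition of the kind met in C-stationarity systems. Its proof uses a truncation familiar from the theory of elliptic systems, cf. [4].

**Lemma 2.5.** Assume (Sob), let $A$ have the form (2), and let $q\in V^*$. Let $L_k=B^{-1}(Z_k)$ with closed ideals $Z_k$. Suppose that $y_k\in L_k$, $Ay_k-q\perp L_k$ and $y_k\rightharpoonup y$. Then $Ay-q=B^*\theta$ for some $\theta\in W^*$, and

$$\langle\theta,e\rangle\le0\ \text{ if }0\le e\le(By)^+,\qquad\langle\theta,e\rangle\ge0\ \text{ if }0\le e\le(By)^- .$$

**Proof.** The functional $\eta=Ay-q$ vanishes on $\ker B$, so $\theta$ exists. Changing the signs of $y_k$ and $q$ interchanges the two assertions, so we prove the first. We may assume $y_k\to y$ a.e. in $\Omega$.

Put $g=\nu\cdot y\in H$. Choose $\tilde e\in H$ with $\gamma\tilde e=e$. Replacing it by $\tilde e^+\wedge g^+$, we may assume $0\le\tilde e\le g^+$. For $\rho\ge1$ put

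$$e_\rho=\min\{\tilde e,\ (g-1/\rho)^+,\ (\rho-|y|)^+\},\qquad\phi=e_\rho/\max\{g,1/\rho\}.$$

The functions $e_\rho$ are bounded in $H$ and converge a.e. to $\tilde e$ as $\rho\to\infty$, so they converge weakly. It therefore suffices to show $\langle\theta,\gamma e_\rho\rangle\le0$ for fixed $\rho$. The function $\phi$ is a product of bounded $H^1$ functions, so it belongs to $H^1(\Omega)$. Moreover $0\le\phi\le1$, $\phi g=e_\rho$, and $\phi=0$ where $|y|\ge\rho$.

Fix $\varepsilon>0$. Choose a compactly supported $C^1$ function $\chi\colon[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\rho]$ and $t|\chi'(t)|\le\varepsilon$. This is possible because $\int^\infty dt/t$ diverges. The map $\Phi(s)=\chi(|s|)s$ on $\mathbb R^M$ is $C^1$, has compact support, and satisfies $\|\mathrm D\Phi(s)-\chi(|s|)\mathrm{Id}\|\le\varepsilon$.

Put $v_k=\phi\,\Phi(y_k)$. This is an $H^1$ function equal to $y_k$ times a scalar factor with values in $[0,1]$. Hence $v_k\in V$ and $|Bv_k|\le|By_k|$, so $v_k\in L_k$. The $v_k$ are bounded in $V$ and converge a.e. to $\phi\,\Phi(y)=\phi y$, so they converge weakly. With $r_k=y_k-y$, the equation for $y_k$ gives

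$$\langle\theta,\gamma e_\rho\rangle=\langle\eta,\phi y\rangle=\lim\langle\eta,v_k\rangle=-\lim\langle Ar_k,v_k\rangle .$$

The compact part of $A$ contributes nothing to this limit. Next,

$$\nabla v_k=\Phi(y_k)\otimes\nabla\phi+\phi\,\mathrm D\Phi(y_k)\nabla y+\phi\,\mathrm D\Phi(y_k)\nabla r_k .$$

The first two terms converge strongly in $L^2$ by dominated convergence, while $\mathbb A\nabla r_k\rightharpoonup0$. So they contribute nothing either. The third term contributes at least

$$\int_\Omega\phi\,\chi(|y_k|)\,\mathbb A\nabla r_k:\nabla r_k-\varepsilon\|\mathbb A\|_\infty\|\nabla r_k\|_{L^2}^2\ \ge\ -C\varepsilon,$$

where $C$ is independent of $k$ and $\varepsilon$. Thus $\langle\theta,\gamma e_\rho\rangle\le C\varepsilon$, and we let $\varepsilon\to0$. □

**Proof of Theorem 2.1.** Let $(x,\xi)$ be the solution pair at $(u,a)$, and put $A=\mathrm D_xF(u,x)$.

*Step 1: the inclusions $\supset$.* A locally Lipschitz map from a separable Banach space into a Hilbert space is Gâteaux differentiable on a dense set [1, Theorem 6.42]. Let $L\in\mathscr L(u,a)$, and let $\{h_i\}$ be dense in $U$. Apply Definition 2.2 with $\delta=1/k$ and $h_1,\dots,h_k$, and choose a differentiability point $u_k$ of $x(\cdot,a)$ in the resulting open set. By Lemma 2.3 and local boundedness, $\mathrm D_ux(u_k,a)\to X_L(u,a)$ strongly. This proves $\supset$ in (4).

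Since $J_a^\circ$ is upper semicontinuous, we also get

$$G_L(u,a)h=\lim J_a'(u_k;h)\le J_a^\circ(u;h)\quad\text{for all }h.$$

Hence $G_L(u,a)\in\partial J_a(u)$. As $\partial J_a(u)$ is convex and weak* closed, (5) follows.

*Step 2: the inclusion $\subset$ in (4).* Let $X\in\partial_Bx(u,a)$. By Lemma 2.3, $X$ is a strong limit of operators $X_{L_k}(u_k,a)$ with $u_k\to u$ and $L_k\in\mathscr L(u_k,a)$. By Lemma 2.4, after passing to a subsequence, $L=\operatorname{Li}L_k$ belongs to $\mathscr L(u,a)$. Clearly $Xh\in L$ for every $h$.

Given $v\in L$, test the equation defining $X_{L_k}(u_k,a)h$ with vectors $v_k\in L_k$ tending to $v$. In the limit, $\langle AXh+\mathrm D_uF\,h,v\rangle=0$. Thus $X=X_L(u,a)$.

*Step 3: equality in (5).* By separation, it suffices to find for each $h$ some $L\in\mathscr L(u,a)$ with $J_a^\circ(u;h)\le G_L(u,a)h$.

A difference quotient of $J_a$ is an average of directional derivatives along a segment. So there are $u_k\to u$ with $\lim J_a'(u_k;h)\ge J_a^\circ(u;h)$. By Lemma 2.3, $J_a'(u_k;h)=G_{L_k}(u_k,a)h$ with $L_k\in\mathscr L(u_k,a)$. Put

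$$q=-\mathrm D_uF(u,x)h,\qquad p=\mathrm D_xj(u,x),\qquad y_k=R^A_{L_k}q .$$

Coercivity and the continuity of $\mathrm DF$ give $\|X_{L_k}(u_k,a)h-y_k\|\to0$. Along a subsequence $y_k\rightharpoonup y$, and then

$$J_a^\circ(u;h)\le\mathrm D_uj\,h+\langle p,y\rangle .$$

It remains to find an admissible $L$ with

$$\langle p,y\rangle\le\langle p,R_L^Aq\rangle.\tag{6}$$

In the case (Pol), Lemma 2.4 gives (6) with equality.

In the case (Sob), put $w=By$ and $\eta=Ay-q=B^*\theta$. Let $\lambda_k$ be the multiplier at $(u_k,a)$. It vanishes at $|By_k|$, so

$$\langle\lambda,|By_k|\rangle=\langle\lambda-\lambda_k,|By_k|\rangle\to0 .$$

The function $\langle\lambda,|\cdot|\rangle$ is convex and continuous, hence weakly lower semicontinuous. Therefore $w\in Z^+$. Also, $\eta$ vanishes on $\operatorname{Li}L_k$, so $\theta$ vanishes on $Z^-$ by Lemma 2.4.

Let $Z^1$ be the closed ideal generated by $Z^-$ and $w^+$, and $Z^2$ the one generated by $Z^-$ and $w^-$. Both lie between $Z^-$ and $Z^+$, and $y\in\mathcal C:=\mathcal C(Z^1,Z^2)$.

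Every nonnegative element of $Z^1$ is a limit of elements $e$ satisfying $0\le e\le e_0+cw^+$ for some $e_0\in Z^-\cap W_+$ and $c>0$. For such $e$ write $e=e\wedge e_0+(e-e_0)^+$. The first summand lies in $Z^-$ and the second in $[0,cw^+]$. Lemma 2.5 therefore gives $\theta\le0$ on $Z^1\cap W_+$. In the same way, $\theta\ge0$ on $Z^2\cap W_+$. Thus $\eta\le0$ on $\mathcal C$.

Now solve the adjoint variational inequality on the cone $\mathcal C$. This gives $\pi\in\mathcal C$ such that $\eta'=A^*\pi-p$ is nonnegative on $\mathcal C$ and vanishes at $\pi$. By Lemma 2.2 there is an admissible $L$ with $\pi\in L$ and $\eta'\perp L$. Consequently

$$\langle p,y\rangle\le\langle Ay,\pi\rangle=\langle q+\eta,\pi\rangle\le\langle q,\pi\rangle=\langle AR^A_Lq,\pi\rangle=\langle p,R^A_Lq\rangle ,$$

which is (6). □

**Remark 2.1.** Steps 2 and 3 do not use accessibility, so those inclusions hold for every load. In the case (Sob), the weak limits of the operators $R^A_{L_k}$ may be solution operators of relaxed Dirichlet problems [14]. Step 3 shows that these add nothing to the closed convex hull in (5).

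**Remark 2.2.** The first part of the proof of [15, Theorem 2.1] shows that $\Psi$-transversality of $f+a$ implies accessibility of $a$. So Theorem 2.1 contains that theorem. Moving constraints $K+s(u)$ with $s\in C^1(U,V)$ are covered by the substitution $x=\tilde x+s(u)$.

## 3. SMALLNESS OF THE SET OF INACCESSIBLE LOADS

Let $Y$ be a separable Banach space that is continuously and densely embedded in $V^*$. One may take $Y=V^*$, or $Y=L^2(\Omega)^M$ in the case (Sob). A *Lipschitz hypersurface* in $Y$ is a set

$$\{z+\varphi(z)d;\ z\in\ker d^*\},$$

where $d\in Y$, $d^*\in Y^*$, $\langle d^*,d\rangle=1$, and $\varphi\colon\ker d^*\to\mathbb R$ is Lipschitz.

Such a set is closed, and every line with direction close to $d$ meets it at most once. So it is nowhere dense, and it is Lebesgue null if $\dim Y<\infty$. It is also null for every Gaussian measure with full support. Indeed, the Cameron–Martin directions of such a measure are dense, and its conditional measures on lines in these directions have no atoms [2].

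For $d\in Y$ and $\varepsilon>0$ put $T(d,\varepsilon)=\{td';\ 0<t<\varepsilon,\ \|d'-d\|_Y<\varepsilon\}$. In place of Sard's theorem we use a classical covering argument, cf. [20].

**Lemma 3.1.** Let $P\subset Y$ be any set. The points $a\notin P$ such that $a+T(d,\varepsilon)\subset P$ for some $d$ and $\varepsilon$ can be covered by countably many Lipschitz hypersurfaces.

**Proof.** After shrinking the cones, we may take $d\neq0$ from a countable dense set and $\varepsilon$ rational. So we may fix $d$ and $\varepsilon$, and choose $d^*$ with $\langle d^*,d\rangle=1$. Split the points in question into countably many pieces, on each of which $d^*$ oscillates by less than $\varepsilon$.

Order two points $a,a'$ of one piece so that $a'-a=z+td$ with $z\in\ker d^*$ and $0\le t<\varepsilon$. If $\|z\|<\varepsilon t$, then $a'\in a+T(d,\varepsilon)\subset P$, which is false. Hence $t\le\|z\|/\varepsilon$. The piece is thus the graph of a Lipschitz function on a subset of $\ker d^*$, and this function has a Lipschitz extension to $\ker d^*$. □

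The next lemma supplies the cones. For the obstacle problem, a given admissible set is reached in [14] by adding a function to the state and a measure to the multiplier. We use the same construction. The additional fact we need is that it tolerates arbitrary errors of order $o(t)$.

**Lemma 3.2.** Assume (Pol) or (Lat), and let $L$ be admissible for $(x,\xi)$. There are $\dot x\in V$ and $\dot\xi\in V^*$ with the following properties.

(a) $(x+t\dot x,\xi+t\dot\xi)$ is a solution pair for $0\le t\le1$.

(b) Let $0<t_k\to0$, and let $L_k$ be admissible for solution pairs

$$(x_k,\xi_k)=(x,\xi)+t_k(\dot x,\dot\xi)+o(t_k).$$

Then $L\subset\operatorname{Li}L_k$, and all weak cluster points of bounded sequences $v_k\in L_k$ lie in $L$.

**Proof.** *Case (Pol).* Let $L=L_I$ with $I=I(y)\subset I(x)$. Put $\dot x=y-x\in L_I$ and $\dot\xi=\sum_{i\in I}b_i$. Each of the functionals $\xi$ and $\dot\xi$ attains its minimum over $K$ on the whole segment $[x,y]$. This gives (a).

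For (b), suppose that $L_k=L_{I'}$ for infinitely many $k$, where $I'=I(y')\subset I(x_k)$ and $y'\in K$. For $i\in I'$ the equalities $\langle b_i,x_k\rangle=c_i$ give $\langle b_i,x\rangle=c_i$ and $\langle b_i,\dot x\rangle=0$. Hence $I'\subset I(y)=I$.

Likewise, $\xi_k\perp L_{I'}$ gives $\xi\perp L_{I'}$ and $\dot\xi\perp L_{I'}$. Since $y'-x\in L_{I'}$, we obtain

$$0=\langle\dot\xi,y'-x\rangle=\sum_{i\in I}\big(\langle b_i,y'\rangle-c_i\big).$$

All summands are nonnegative, so $I\subset I'$. As there are finitely many index sets, $L_k=L$ for large $k$.

*Case (Lat).* Let $L=B^{-1}(Z)$, and take $z$ and $\zeta$ from Lemma 2.1(b). Put $\dot x=B^\dagger z$ and $\dot\xi=B^*\zeta$. Then $x+t\dot x\in K$. For $y\in K$ we have $(By-Bx)^-\in S(x)\subset Z$. The functional $\lambda+t\zeta$ is nonnegative and vanishes on $Z$. Therefore

$$\langle\xi+t\dot\xi,\,y-x-t\dot x\rangle=\langle\lambda+t\zeta,(By-Bx)^+\rangle\ge0,$$

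which is (a).

For (b), write $L_k=B^{-1}(Z_k)$. We have $(Bx_k-Bx)^+\in S(x_k)\subset Z_k$ and $(Bx_k-Bx)^+/t_k\to z$. So the closed ideal $\operatorname{Li}Z_k$ contains $z$, and hence contains $Z$. Thus $L\subset\operatorname{Li}L_k$.

Let $v_k\in L_k$ be bounded. The multipliers $\lambda_k=\lambda+t_k\zeta+o(t_k)$ vanish at $|Bv_k|$, and $\lambda\ge0$. Hence

$$0=t_k^{-1}\langle\lambda_k,|Bv_k|\rangle\ge\langle\zeta,|Bv_k|\rangle-o(1).$$

By weak lower semicontinuity, every weak cluster point $v$ satisfies $\langle\zeta,|Bv|\rangle=0$. This means $Bv\in W_\zeta=Z$. □

Property (b) is Mosco convergence of $L_k$ to $L$. It has the following standard consequence. If $A_k\to A$ in norm with $A$ coercive, and $q_k\to q$, then

$$y_k:=R^{A_k}_{L_k}q_k\ \to\ y:=R^A_Lq\quad\text{in norm}.\tag{7}$$

Indeed, the $y_k$ are bounded, and (b) identifies each of their weak cluster points as $y$. Then

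$$\langle A_k(y_k-y),y_k-y\rangle=\langle q_k,y_k\rangle-\langle A_ky_k,y\rangle-\langle A_ky,y_k-y\rangle\to0 .$$

**Theorem 3.1.** Let (1) hold, and let $K$ be of type (Pol) or (Lat). Then the inaccessible loads in $Y$ can be covered by countably many Lipschitz hypersurfaces of $Y$.

**Proof.** Let $N$ run through a countable base of open sets of $U$. Let $O$ run through the sets of bounded operators from $U$ to $V$ of the form

$$O=\{X;\ \|Xh_i-v_i\|<\rho,\ i=1,\dots,r\},$$

where $\rho$ is rational and $h_i$, $v_i$ come from fixed countable dense subsets of $U$ and $V$.

Define $P(N,O)$ as the set of those $a'\in Y$ for which $N$ contains a nonempty open set $N'$ with

$$X_{L'}(u',a')\in O\quad\text{for all }u'\in N',\ L'\in\mathscr L(u',a').$$

Suppose that $a\in Y$ is inaccessible. By Definition 2.2, there are $u$, $L\in\mathscr L(u,a)$, $N\ni u$ and $O\ni X_L(u,a)$ such that $a\notin P(N,O)$. We shall prove that nevertheless

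$$a+T(d,\varepsilon')\subset P(N,O)\quad\text{for some }d\in Y,\ \varepsilon'>0.\tag{8}$$

Since there are only countably many pairs $(N,O)$, Lemma 3.1 will then finish the proof.

Let $(x,\xi)$ be the solution pair at $(u,a)$, and take $\dot x,\dot\xi$ from Lemma 3.2. Put $d_0=\mathrm D_xF(u,x)\dot x-\dot\xi\in V^*$. By part (a) of that lemma, the load

$$a^t=F(u,x+t\dot x)-\xi-t\dot\xi=a+td_0+o(t)$$

produces, at the control $u$, the solution pair $(x+t\dot x,\xi+t\dot\xi)$.

We claim that, for some $\varepsilon>0$, we have $X_{L'}(u',a+td')\in O$ whenever

$$0<t<\varepsilon,\quad\|d'-d_0\|_{V^*}<\varepsilon,\quad\|u'-u\|<\varepsilon t,\quad L'\in\mathscr L(u',a+td').\tag{9}$$

Otherwise there are $0<t_k\to0$, controls $u_k=u+o(t_k)$, loads $a_k=a^{t_k}+o(t_k)$, and $L_k\in\mathscr L(u_k,a_k)$ with $X_{L_k}(u_k,a_k)\notin O$. The state and the reaction are locally Lipschitz on $U\times V^*$. So the solution pairs at $(u_k,a_k)$ satisfy the hypothesis of Lemma 3.2(b). By (7), $X_{L_k}(u_k,a_k)h\to X_L(u,a)h$ for every $h$. Hence $X_{L_k}(u_k,a_k)\in O$ for large $k$. This contradiction proves the claim.

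By density, choose $d\in Y$ with $\|d-d_0\|_{V^*}<\varepsilon/2$. Then choose $\varepsilon'\le\varepsilon$ so small that $\|d'-d\|_Y<\varepsilon'$ implies $\|d'-d_0\|_{V^*}<\varepsilon$. For such $d'$ and $0<t<\varepsilon'$, the open set

$$N'=\{u'\in N;\ \|u'-u\|<\varepsilon t\}$$

shows, by (9), that $a+td'\in P(N,O)$. This is (8). □

Theorems 2.1 and 3.1 together give our main result.

**Corollary 3.1.** Let (1) hold, and let $K$ be of type (Pol) or (Lat). There is a countable union $E$ of Lipschitz hypersurfaces of $Y$, independent of $j$, such that (4) and (5) hold for all $a\in Y\setminus E$ and all $u\in U$. In the cases (Pol) and (Sob), for all such $a$ and $u$,

$$\partial J_a(u)=\overline{\operatorname{co}}\,\{G_L(u,a);\ L\in\mathscr L(u,a)\}.$$

In particular, in the setting of [15] with $A$, $f$ and $j$ merely of class $C^1$, formula (3) holds at every control for all $a\in\mathbb R^n$ outside a set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure.

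Neither the dimension nor the regularity of the hypersurfaces can be improved in general, even in the setting of [15].

**Theorem 3.2.** Let $U=V=\mathbb R^2$, $K=\mathbb R^2_+$ and $j(u,x)=x_1-x_2$. There is $f\in C^1(\mathbb R^2,\mathbb R^2)$ with the following property for $F(u,x)=x-f(u)$. The set of loads for which (3) fails at some control contains a Lipschitz curve that cannot be covered by countably many regular $C^1$ curves.

**Proof.** Let $\kappa$ be Cantor's function rising from $0$ to $1$ on $[1,2]$, extended continuously by constants. Put

$$g(t,s)=\int_1^s\kappa(\tau)\,d\tau-st,\qquad f(u)=-(u_1,\ g(u_1,u_2)).$$

For $0<t<1$, the minimum $\varphi(t)=\min_sg(t,s)$ is attained exactly on $\{s;\ \kappa(s)=t\}\subset(1,2)$. Hence $\varphi$ is concave, Lipschitz and strictly decreasing, and it has a corner at every dyadic rational $t$.

Suppose that countably many regular $C^1$ curves covered the graph of $\varphi$. By Baire's theorem, one of their compact subarcs would contain an arc of the graph, and hence a corner. This is impossible.

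Now fix $t\in(0,1)$ and $s$ with $\kappa(s)=t$. Take $a=(t,\varphi(t))$ and $u=(t,s)$. Then $f(u)+a=0$, so both constraints are active with zero multipliers, and $\emptyset\in\mathscr I(u)$. We have $\nabla g(u)=(-s,0)$ and

$$J_a(u')=(t-u_1')^+-(\varphi(t)-g(u'))^+,\qquad\mathrm DJ_\emptyset(u)=(-1-s,\,0).$$

If $0<u_1'<t$, then $g(u')\ge\varphi(u_1')>\varphi(t)$. So near $u$ the two brackets are never both positive. Off the two $C^1$ curves on which they vanish, $\nabla J_a(u')$ is therefore one of $(-1,0)$, $\nabla g(u')$ and $0$. By [3, Theorem 2.5.1],

$$\partial J_a(u)\subset[-s,0]\times\{0\}.$$

Thus $\mathrm DJ_\emptyset(u)\notin\partial J_a(u)$. □

**Remark 3.1.** Corollary 3.1 cannot be obtained through $\Psi$-transversality. For $m\ge2$, Whitney [19] constructed $f\in C^{m-1}(\mathbb R^m)$ whose critical values fill an interval. With $n=1$, $A=1$ and $K=[0,\infty)$, the function $f+a$ then fails to be $\Psi$-transversal for a whole interval of loads. By Theorem 3.1, only countably many loads are inaccessible in this case.

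**Remark 3.2.** In computation, the load may be perturbed once, before the optimization starts, by an arbitrarily small multiple of a Gaussian vector with full support in $Y$. With probability one, every admissible subspace then gives a subgradient of the perturbed cost at every control. This includes the minimizers, although they depend on the perturbation.
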